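\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Pk{\mathcal{P}(\T^d)}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\ii{\mathrm{i}}
\def\dive{{\rm div}}
\def\sg{{\rm sg}}
\def\sN{{\sf N}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Potential mean field games with common noise\\ and no strong minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the torus of dimension at least five, and for any positive intensity of an additive common noise, we construct a potential mean field game whose potential has no minimizer adapted to the common noise, whatever the initial distribution. The Hamiltonian is quadratic, the idiosyncratic noise is nondegenerate, and the couplings are deterministic, time dependent and of class $C^\infty$. Independent randomization does not restore existence. As a consequence, in this game the empirical measures of asymptotically optimal particle systems have no subsequence which converges in probability.
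\end{abstract}

\section{Introduction}

In a potential mean field game (MFG), equilibria can be found by minimizing a single functional. When the players share a common noise, compactness arguments only yield weak minimizers, which may carry more randomness than the noise itself. To implement a minimizer as a response to the observed shocks, one needs a strong one, that is, one adapted to the common noise. In view of the theory without common noise, it is natural to expect that strong minimizers exist for smooth data, at least for most initial distributions. The purpose of this paper is to show that they may exist for none.

Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. With a quadratic Hamiltonian and a common noise $\beta W$, an equilibrium is described by the system (see \cite{CDLL})
\be\label{eq:MFG}
\left\{\begin{array}{l}
du=\{-(1+\frac{\beta^2}2)\Delta u+\frac12|Du|^2-f(t,x,m)-\beta\,\dive\,{\sf Z}\}\,dt+{\sf Z}\cdot dW,\\[1mm]
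dm=\{(1+\frac{\beta^2}2)\Delta m+\dive(mDu)\}\,dt-\beta\,\dive(m\,dW),\\[1mm]
m_{t_0}=m_0,\qquad u_T=g(\cdot,m_T).
\end{array}\right.
\ee
The game is potential if $f=\delta F/\delta m$ and $g=\delta G/\delta m$. Its potential is then
\be\label{eq:J}
J(m,\alpha)=\E\Big[\int_{t_0}^T\Big(\frac12\int_{\T^d}|\alpha_t|^2dm_t+F(t,m_t)\Big)dt+G(m_T)\Big],
\ee
where $m$ is driven by the random vector field $\alpha$ through
\be\label{eq:FP}
dm=\{(1+\tfrac{\beta^2}2)\Delta m-\dive(m\alpha)\}\,dt-\beta\,\dive(m\,dW),\qquad m_{t_0}=m_0.
\ee
Minimizing $J$ is the mean field control problem, and \eqref{eq:MFG} is its optimality system; see \cite{LL,CDLL,HS}.

For $\beta=0$ minimizers always exist. Briani and Cardaliaguet \cite{BC} proved that a minimizer, once restarted at a later time, is the only one and is a stable solution of the MFG system. Cardaliaguet and Souganidis \cite{CS} developed this into an open and dense set of initial conditions on which the minimizer is unique and propagation of chaos holds. Sharp rates on this set are given in \cite{CJMS}. None of these results requires convexity. They rest on a unique continuation argument of Lions--Malgrange type, and the introduction of \cite{CS} raises the question of their extension to $\beta>0$. In view of the Yamada--Watanabe principle, such an extension should also produce strong minimizers from a dense set of initial conditions.

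For $\beta>0$, strong solutions exist when the couplings are monotone \cite{CDL,CDLL}, and in some models the common noise even restores uniqueness \cite{FT}. The general theory is a weak one: see Carmona, Delarue and Lacker \cite{CDL} for games and Djete, Possama\"i and Tan \cite{DPT} for control problems. It is observed in \cite[Section 5]{CDL} that strong equilibria cannot be expected under the very general assumptions of that paper. The values of the problems with finitely many particles are known to converge, with a rate \cite{CDJM,Mu}.

\bigskip

Our main result (Theorem \ref{theo:main}) states that, for any $d\ge5$, $\beta>0$ and $T>0$, there are deterministic $C^\infty$ maps $F$ and $G$ for which $J$ has no strong minimizer from {\it any} initial condition $(t_0,m_0)$ with $t_0\le T/4$. So the theory of \cite{BC,CS} breaks down at its first step: among adapted controls, there is no minimizer whose uniqueness or stability could be discussed. This is not a matter of choosing among several optimal trajectories, since the infimum is still not attained if the planner may use any source of randomness independent of $W$.

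Our second result (Theorem \ref{theo:particles}) concerns the associated particle systems. For these $F$ and $G$ and any initial distribution, no sequence of asymptotically optimal controls satisfies a law of large numbers: the empirical measures do not converge in probability, even along a subsequence.

Let us make the scope precise. The map $F$ depends on time, and the data depend on $\beta$ and are not analytic. We do not claim that the phenomenon persists when $F$ and $G$ are perturbed. The results concern minimizers, and do not exclude strong solutions of \eqref{eq:MFG} which do not minimize $J$.

\bigskip

The construction starts from the following remark. If a smooth functional $S(t,m)$ is a martingale when the players use a reference gradient drift $b$, one can choose $F$ so that both feedbacks $b\pm D_mS$ come from classical solutions of the Hamilton--Jacobi equation. With a terminal cost close to $-|S|$, the planner then has to select a sign and push $S$ in that direction.

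We let $D_mS$ grow from zero through infinitely many random increments. Each increment is spread over so many Fourier modes that preparing for it costs more than it can bring. As a result the planner must commit to a sign as soon as this cascade starts, and the slightest bias determines the sign. We then chain infinitely many cascades, each biased by the previous one times a sign $\epsilon_p$ read from the noise. The successive choices $\sigma_p$ of a minimizer satisfy, with high probability,
$$
\sigma_p=\epsilon_{p+1}\sigma_{p+1}\qquad\mbox{for all }p\ge1,
$$
where $p$ increases towards the past. This is the discrete form of Tsirelson's equation \cite{Ts,Yor}, which has no strong solution. To keep $F$ and $G$ deterministic, we use $b$ to record the noise in the Fourier coefficients of the population. The last step of the proof is Tsirelson's argument. The idea of a cascade coming from infinite frequency is borrowed from the counterexamples to unique continuation of Pli\'s \cite{Pl} and Miller \cite{Mi}.

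\bigskip

Section \ref{sec:main} contains the notation and the main statement. The potentials are built in section \ref{sec:constr}. Section \ref{sec:est} gives estimates along an arbitrary controlled trajectory, from which nonexistence is derived in section \ref{sec:non}. Particle systems are treated in section \ref{sec:part}. An oscillatory integral estimate is proved in the Appendix.

\section{Assumptions and main result}\label{sec:main}

\subsection{Notation and assumptions}

We set $\T=\R/2\pi\Z$ and endow the set $\Pk$ of probability measures on $\T^d$ with the Monge--Kantorovich distance. As in \cite{CDLL}, $D_mU=D_x\frac{\delta U}{\delta m}$. A map $U(t,m)$ is {\it smooth} if all its iterated derivatives exist and are continuous, the derivatives being $\partial_t$, $D_m$ and those in the space variables created by $D_m$. We write $\|U\|_\kappa$ for the supremum of the derivatives of order at most $\kappa$. If $v$ is one of the coordinates of $\T^d$, then $\alpha^v$ is the corresponding component of a vector $\alpha$, and
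$$
\hat m^v(q)=\int_{\T^d}e^{\ii qv}\,dm,\qquad q\in\Z .
$$

Throughout the paper $d\ge5$, $\beta>0$ and $T>0$ are fixed, and $W$ is a $d$-dimensional Brownian motion. Let $\cH$ be any $\sigma$-field independent of $W$, and let $\cF_t$ be the completion of $\cH\vee\sigma(W_s,\ s\le t)$. A pair $(m,\alpha)$ is {\it admissible} if $m$ is a continuous adapted process in $\Pk$, $\alpha$ is a progressively measurable vector field with $\E\int\!\int|\alpha_t|^2dm_tdt<\infty$, and \eqref{eq:FP} holds in the sense of distributions. The last condition means that, after a translation by $-\beta W_t$, the pair solves $\partial_tm=\Delta m-\dive(m\alpha)$ path by path. When $\cH$ is trivial this is the strong formulation in feedback form; see \cite{LSZ} for its relation to open-loop formulations.

Along an admissible pair we write $\langle\alpha,\alpha'\rangle=\int\alpha\cdot\alpha'\,dm_t$ and $\|\alpha\|^2=\langle\alpha,\alpha\rangle$. Given a smooth function $\psi(t,x)$, we call $b=-D\psi$ the {\it reference drift} and set
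$$
\cL U=\partial_tU+\int\Big((1+\tfrac{\beta^2}2)\,\dive D_mU+b\cdot D_mU\Big)dm+\tfrac{\beta^2}2\iint{\rm tr}\,D^2_{mm}U\,dm\,dm .
$$
For smooth $U$, It\^o's formula reads
\be\label{eq:ito}
dU(t,m_t)=\big(\cL U+\langle D_mU,\alpha_t-b\rangle\big)dt+\beta\Big(\int D_mU\,dm_t\Big)\cdot dW_t .
\ee
If $U$ is invariant under translations of $m$, the last term vanishes, and $\cL(UV)=U\cL V+V\cL U$ for any smooth $V$. Finally, let
$$
F^\psi(t,m)=\int\Big(-\partial_t\psi-(1+\tfrac{\beta^2}2)\Delta\psi+\tfrac12|D\psi|^2\Big)dm .
$$
If $\psi(T,\cdot)=0$, testing \eqref{eq:FP} against $\psi$ gives
\be\label{eq:square}
\E\int_{t_0}^T\big(\tfrac12\|\alpha_t\|^2+F^\psi(t,m_t)\big)dt=\E\int_{t_0}^T\tfrac12\|\alpha_t-b\|^2dt+\E\int\psi(t_0,\cdot)\,dm_0 .
\ee

\subsection{The main result}

\begin{Theorem}\label{theo:main}
Let $d\ge5$, $\beta>0$ and $T>0$. There exist smooth maps $F:[0,T]\times\Pk\to\R$ and $G:\Pk\to\R$ with the following property. For any $t_0\in[0,T/4]$, any $m_0\in\Pk$ and any $\sigma$-field $\cH$ independent of $W$, the functional $J$ has no minimizer among admissible pairs starting from $(t_0,m_0)$.
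\end{Theorem}

We name the first five coordinates $x_1,x_2,y_1,y_2,z$; the others play no role. Most of the work concerns initial measures in the open set
$$
\cO=\{m\in\Pk:\ |\hat m^{x_1}(1)|>1/2,\ |\hat m^{x_2}(1)|>1/2\}.
$$

\begin{Proposition}\label{prop:core}
For any $\varepsilon>0$ there are smooth maps $\psi$, $F$, $G$ such that $\psi$ and $F$ vanish for $t\le T/2$, $\psi(T,\cdot)=0$, $|F-F^\psi|\le\varepsilon$, $|G|\le\varepsilon$, and the following holds. For any $\cH$ and any $\cH$-measurable $m_0$ with values in $\cO$, the infimum of $J$ over admissible pairs starting from $(0,m_0)$ is $0$ and is not attained.
\end{Proposition}

\section{Construction of the potentials}\label{sec:constr}

The construction depends on a large integer $N_1$. The positive constants $c$, $C$, $C_\kappa$ may change from line to line. They do not depend on $N_1$, on the indices $p,n,l$ below, or on the control. With the same conventions, $\nu_n$ denotes a deterministic sequence which tends to $0$ faster than any power of $1/n$. All our indices $n$ are at least $N_1$, so we freely use inequalities which hold for large $n$.

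\subsection{Time scales}

Let $N_{p+1}=\lceil N_p^{1.08}\rceil$ and $h_p=N_p^{-25}$. Define $t_1>t_2>\cdots$ by
$$
t_1+(N_1+1)^{-25}=T,\qquad t_{p+1}+h_{p+1}=t_p-h_p .
$$
These times decrease to some $t_\infty>T/2$. The $p$-th {\it period} is $P_p=[t_p-h_p,t_p+h_p]\cap[0,T]$.

When working in $P_p$ we omit the index $p$ from most symbols. We write $N=N_p$, and $(x,y)=(x_1,y_1)$ if $p$ is odd, $(x,y)=(x_2,y_2)$ if $p$ is even. The period begins with the {\it pause} $[t_p-h_p,t_p]$, followed by the {\it stages}
$$
I_n=[s_{n+1},s_n],\qquad s_n=t_p+n^{-25},\qquad n\ge N.
$$
Thus larger indices correspond to earlier times. The last stage $I_N$ has a special role, and it is absent when $p=1$. We set
$$
a_n=e^{-n},\qquad r_n=e^{-(\log n)^2},\qquad \tau_n=e^{-(\log n)^{3/2}},\qquad w_n=s_n-\tau_n,
$$
$$
j_n=n^{12},\qquad k_{n,l}=n^{12}+nl\quad(1\le l\le n^{10}),\qquad \lambda_n=\frac{n^2}{\beta j_n\sqrt{\tau_n}},\qquad n^*=\Big\lfloor\frac n{\log n}\Big\rfloor .
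$$
The length of $I_n$ is of order $n^{-26}$, so the {\it window} $[w_n,s_n]$ is a small part of its second half. Two distinct frequencies $k_{n',l}$ with $n'\ge n$ differ by at least $n$. Note that $\tau_n$ is a sequence of type $\nu_n$, that $\tau_n=r_n^{o(1)}$, and that $r_{n^*}=r_n^{1-o(1)}$.

Finally, let $T_n=s_{\max(n^*,N+1)}$ for $n>N$, and $T_N=s_N$. Since $n^{24}(n^*)^{-25}\to0$,
\be\label{eq:heat}
1\le e^{q^2(t-t_p)}\le2\qquad\mbox{for }|q|\le2n^{12},\ t\in[t_p,T_n].
\ee

\subsection{Recording the noise}

The {\it recording coordinate} of stage $n$ is $v=y$ if $n>N$ and $v=z$ if $n=N$. Fix $\gamma\in C_c^\infty((0,1),\mathbb C)$ with $\int\gamma(s)ds=1$ and $\int s\gamma(s)ds=\ii$. The reference drift $b$ vanishes outside the windows. In the window of stage $n$, its only nonzero component is
\be\label{eq:b}
b^v=\frac{2r_n}{j_n\tau_n}\,e^{-j_n^2(t-t_p)}\ {\rm Im}\Big(\gamma\Big(\frac{t-w_n}{\tau_n}\Big)e^{-\ii j_nv}\Big).
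\ee
We have $r_n(n/\tau_n)^\kappa\to0$ for each $\kappa$, and only finitely many stages have an index below a given bound. Hence $b=-D\psi$ for a smooth $\psi$ which vanishes for $t\le t_\infty$ and near $T$. Moreover
\be\label{eq:bsize}
|b|\le r_n^{0.9}\qquad\mbox{in all stages of index at least }n^*.
\ee

The effect of \eqref{eq:b} is to store in the functional
$$
\theta_n(t,m)=\lambda_nr_n^{-2}e^{2j_n^2(t-t_p)}|\hat m^v(j_n)|^2
$$
an approximation of the random variable
$$
\theta_n^\circ=\lambda_n|Z_n|^2,\qquad Z_n=\int_0^1\gamma(s)\exp\big(-\ii\beta j_n(W^v_{w_n+s\tau_n}-W^v_{w_n})\big)ds .
$$
Note that $\theta_n^\circ$ depends only on the increments of $W$ in the window.

Let $m^{t,m}$ be the solution of \eqref{eq:FP} with $\alpha=b$ starting from $(t,m)$. For $l\in\Z$ and $t\in[s_{n+1},T_n]$ we set
$$
\zeta_{n,l}(t,m)=\E\big[\exp\big(\ii l\theta_n(T_n,m^{t,m}_{T_n})\big)\big].
$$
By duality, the $j_n$-th Fourier coefficient of the $v$-marginal of $m^{t,m}_{T_n}$ is the integral against $m$ of a random function of $v$, whose $C^\kappa$ norm is at most $C_\kappa j_n^\kappa$. So $\zeta_{n,l}$ depends only on the $v$-marginal of $m$, and can be differentiated in $m$ under the expectation. The Markov property and \eqref{eq:ito} then give the Kolmogorov equation, hence the time derivatives:
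\be\label{eq:zeta}
\cL\zeta_{n,l}=0,\qquad|\zeta_{n,l}|\le1,\qquad\|\zeta_{n,l}\|_\kappa\le\big((1+|l|)/r_n\big)^{C_\kappa}.
\ee

The next lemma, proved in the Appendix, says that the stored phase cannot be predicted before the window, provided that
$$
\Gamma_n(m)=r_n^{-2.1}|\hat m^v(j_n)|^2+r_n^{-1}\sum_{n^{10}\le q\le n^{13}}|\hat m^v(q)|^2
$$
is not too large.

\begin{Lemma}\label{lem:mix}
Let $l\ne0$. Then $|\E e^{\ii l\theta_n^\circ}|\le e^{-n^2/3}$. If $t\in[s_{n+1},w_n]$ and $\Gamma_n(m)\le2$, then $\zeta_{n,l}$ and its derivatives of order at most $\kappa$ are bounded at $(t,m)$ by $C_\kappa|l|^{C_\kappa}e^{-n^2/3}$.
\end{Lemma}

\subsection{The cascades}

Let $\chi_n(t)$ be a smooth function which increases from $0$ to $1$ within a compact part of the interior of the first half of $I_n$, with derivatives polynomially bounded in $n$. For $n>N$ we distinguish two cases.
\begin{itemize}
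\item If $n^*>N$, we set $\eta_n=\chi_n(1-\chi_{n^*})$ and say that $n$ is {\it erased} in stage $n^*$.
\item If $n^*\le N$, we set $\eta_n=\chi_n$. If $p\ge2$, we extend $\zeta_{n,l}$ by $e^{\ii l\theta_n}$ from $T_n=s_{N+1}$ to the end of $P_{p-1}$. Since $b^y=0$ there and near $T_n$, the extension is smooth and still satisfies $\cL\zeta_{n,l}=0$.
\end{itemize}
An index $n'>N$ is {\it alive} in stage $n$ if $n'^*\le n\le n'$. Then $n'\le2n\log n$, and if $n'$ is erased in stage $n$ then $n'\ge n\log n$. If $n'$ is not alive, then $\eta_{n'}=0$ on $I_n$.

Fix a smooth map $\Upsilon:\mathbb C\to\mathbb C$ with $|\Upsilon|\le1$, such that $\Upsilon(e^{\ii s}\xi)=e^{-\ii s}\Upsilon(\xi)$ for real $s$ and $\Upsilon(\xi)=\bar\xi/|\xi|$ for $|\xi|\ge1/4$. Let $\omega(t,m)=\Upsilon(e^t\hat m^x(1))$. As $b^x=0$, the functional $\omega^ke^{k^2t}\hat m^x(k)$ is translation invariant and is annihilated by $\cL$. The $p$-th {\it cascade} is
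\be\label{eq:A}
A_p(t,m)={\rm Re}\sum_{n>N}\frac{a_n}{n^5}\sum_{l=1}^{n^{10}}\Phi_{n,l}(t,m)\,e^{k_{n,l}^2(t-t_p)}\,\hat m^x(k_{n,l}),\qquad\Phi_{n,l}=\eta_n\,\zeta_{n,l}\,\omega^{k_{n,l}}.
\ee
It is defined on $P_p\cup P_{p-1}$ (on $P_1$ if $p=1$), vanishes for $t\le t_p$, and depends only on the $x$- and $y$-marginals. In $\cL A_p$, only the terms containing $\eta_n'$ remain. For $t\ge s_{N+1}$, $A_p$ is translation invariant and $\cL A_p=0$.

We now chain the cascades. Let $\vartheta$ be a smooth $2\pi$-periodic function which has the sign of the cosine and is flat at its zeros. Then $|\vartheta|$ is smooth, and we normalize it to have mean $1$. Let $M_1=1$. For $p\ge2$, let $M_p=1$ before stage $N$, and
$$
M_p(t,m)=1+\chi_N(t)\Big(\E\big[|\vartheta|\big(\theta_N(s_N,m^{t,m}_{s_N})\big)\big]-1\Big)\qquad\mbox{on }I_N.
$$
Thus $M_p\ge0$, and $M_p=|\vartheta|(\theta_N)$ near the end of $P_p$. On $P_p$ we set
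\be\label{eq:S}
B_p=\vartheta(\theta_{N_{p+1}})\,A_{p+1},\qquad S=M_p\big(A_p+(1-\chi_{N+1})B_p\big),
\ee
where $\theta_{N_{p+1}}$ refers to the last stage of $P_{p+1}$. We let $S=0$ for $t\le t_\infty$.

The bias $B_p$ is translation invariant and does not depend on the coordinates $(x,y)$ of period $p$. Hence $\cL B_p=0$ up to time $s_{N+1}$. At the junction of $P_{p+1}$ and $P_p$, the functional $S$ changes from $|\vartheta|(\theta_{N_{p+1}})A_{p+1}$ to $\vartheta(\theta_{N_{p+1}})A_{p+1}$. So $S$ may change sign there, but $|S|$ is continuous. As $\vartheta$ is flat at its zeros, $|D_mS|^2$ is given by the same smooth formula on both sides.

Let us estimate these functionals. If $n^*\le N$ and $t\in P_{p-1}$, then $t-t_p\le CN^{-25/1.08}$, so that $q^2(t-t_p)\le n^{0.9}$ for $|q|\le2n^{12}$. Together with \eqref{eq:heat} and \eqref{eq:zeta}, this yields
\be\label{eq:norms}
\|\Phi_{n,l}\|_\kappa\le e^{C_\kappa n^{0.9}},\qquad\|\mbox{$n$-th term of }A_p\|_\kappa\le a_ne^{C_\kappa n^{0.9}},\qquad\|M_p\|_\kappa+\|\vartheta(\theta_N)\|_\kappa\le e^{C_\kappa N^{0.9}}.
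\ee
Therefore $S$ is smooth on each period, and its norms on $P_p$ tend to $0$ as $N_p\to\infty$. We also have the rough bounds
\be\label{eq:rough}
\begin{array}{ll}
|A_p|+|D_mA_p|+|\cL S|\le a_n^{0.9}&\mbox{in stage }n>N,\\[1mm]
|D_mS|+|\cL S|\le a_N^{0.9}&\mbox{in stage }N,\\[1mm]
|B_p|+|D_mB_p|\le a_{N_{p+1}}^{0.9}&\mbox{on }P_p.
\end{array}
\ee

\subsection{The costs}

Let $\sg:\R\to[-1,1]$ be smooth, odd, nondecreasing and equal to $1$ on $[1,\infty)$. Let $\Xi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\mu_n=n^{-7}a_n^2$, we set
$$
F^1=\Xi(\Gamma_n)\,\sg(S/\mu_n)\,\cL S\quad\mbox{in stage }n,\qquad F^1=0\quad\mbox{outside the stages},
$$
and
\be\label{eq:FG}
F=F^\psi+\frac12\int|D_mS|^2dm+F^1,\qquad G=-S(T,\cdot)\,\sg\big(S(T,\cdot)/\mu_{N_1+1}\big).
\ee

\begin{Lemma}\label{lem:smooth}
The maps $F$ and $G$ are smooth. Moreover $F-F^\psi$ and $G$ tend to $0$ uniformly as $N_1\to\infty$.
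\end{Lemma}

\begin{proof}
Only $F^1$ remains to be discussed. In stage $n$, all the terms of $\cL S$ contain the factor $\chi_n'$. We claim that, on $\{\Gamma_n\le2\}$,
\be\label{eq:LS}
\mbox{$\cL S$ and its derivatives of order at most $\kappa$ are bounded by }C_\kappa e^{-(n\log n)/2}.
\ee
If $n>N$, there are three kinds of terms. The one coming from the index $n$ is controlled by Lemma \ref{lem:mix}. Those coming from the erased indices $n'\ge n\log n$ are controlled by \eqref{eq:norms}. So is the one coming from $B_p$ when $n=N+1$. If $n=N$, then $\cL S=\chi_N'A_p\sum_{l\ne0}c_l\zeta_{N,l}$, where the Fourier coefficients $c_l$ of $|\vartheta|$ decay rapidly, and Lemma \ref{lem:mix} applies again. This proves \eqref{eq:LS}.

The other two factors of $F^1$ have norms at most $e^{C_\kappa n}$. Thus $F^1$ is a sum of smooth maps with disjoint supports in time, whose norms $\|\cdot\|_\kappa$ tend to $0$ as $n\to\infty$.
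\end{proof}

\section{Estimates along an admissible pair}\label{sec:est}

In this section $(m,\alpha)$ is an admissible pair on $[0,T]$ with $m_0\in\cO$ almost surely, and $\sigma$ is a progressively measurable process with values in $[-1,1]$. We write $S_t=S(t,m_t)$ and measure the deviation from the feedback $b+\sigma D_mS$ by
$$
\delta_t=\alpha_t-b-\sigma_tD_mS(t,m_t),\qquad\cE_t=\frac12\int_0^t\|\delta_s\|^2ds .
$$
The maps $b$, $S$, $F$, $G$ are invariant under translations in $(x_1,x_2)$. Translating the pair by $-\beta W_t$ in these two coordinates, we may assume that $W^{x_1}$ and $W^{x_2}$ are replaced by $0$ in \eqref{eq:FP}. The filtration is unchanged.

\subsection{Fourier coefficients}

For a coordinate $v$ and $q\ne0$, Duhamel's formula reads
\be\label{eq:duh}
e^{-\ii q\beta W^v_t}\hat m^v_t(q)=e^{-q^2t}\hat m^v_0(q)+\ii q\int_0^te^{-q^2(t-s)}e^{-\ii q\beta W^v_s}\int\alpha^v_se^{\ii qv}dm_s\,ds .
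\ee
In particular, for $s\le t$,
\be\label{eq:Q}
e^{-q^2(t-s)}|\hat m^v_s(q)|\le Q^v_t(q):=e^{-q^2t}+|q|\int_0^te^{-q^2(t-s')}\|\alpha^v_{s'}\|\,ds' .
\ee
We split $\alpha=b+\sigma D_mS+\delta$ in these formulas. By the Cauchy--Schwarz inequality, $\delta$ contributes at most $\sqrt{\cE_t}$. A bounded part of the drift contributes at most its supremum norm.

We now fix a period $P_p$. The {\it remote part} is the contribution of $m_0$, and of $b+\sigma D_mS$ before this period.

\begin{Lemma}\label{lem:remote}
Let $n\ge N$ and $t\ge t_p$. The remote part of \eqref{eq:duh} and of \eqref{eq:Q} is bounded as follows.
\begin{itemize}
\item[(i)] If $v=x$: by $\nu_n$ for $|q|\ge n$, and by $a_n^2$ for $|q|\ge n^{12}$.
\item[(ii)] If $v$ is the recording coordinate of stage $n$: by $r_n^{0.7}$ for $|q|\ge n^{10}$, and by $r_n^{1.08}$ for $|q|\ge n^{12}$.
\end{itemize}
\end{Lemma}

\begin{proof}
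Before $P_p$, the $x$- and $y$-components of $b+\sigma D_mS$ come from the windows and cascades of the periods $p+2,p+4,\dots$. Their indices are at least $N_{p+2}\ge N^{1.16}$. Because of the pause, the remote part is therefore at most
$$
e^{-q^2T/2}+\varepsilon_ve^{-q^2N^{-25}},\qquad\mbox{where }\varepsilon_x=e^{-N^{1.15}},\quad\varepsilon_y=e^{-(1.15\log N)^2}.
$$
Let $|q|\ge n^{12}$. If $n\le N^{1.1}$, then $\varepsilon_x\le e^{-n^{1.04}}$ and $\varepsilon_y\le r_n^{1.09}$; otherwise $q^2N^{-25}\ge n^{1.2}$. Let $|q|\ge n^{10}$. If $n\le N^{4/3}$, then $\varepsilon_y\le r_n^{0.74}$; otherwise $q^2N^{-25}\ge n$. Let $|q|\ge n$. If $n\le N^{25}$, then $\varepsilon_x\le e^{-n^{1/25}}$; otherwise $q^2N^{-25}\ge n$. This settles the cases $v=x$ and $v=y$.

If $v=z$ and $n=N$, it is enough to note that $|b+\sigma D_mS|\le r_N^{1.1}$ before $P_p$.
\end{proof}

The next lemma states that the recording works as long as the deviation is not very large.

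\begin{Lemma}\label{lem:memory}
Let $n\ge N$ and $t\in I_n$. Almost surely on $\{\cE_t\le a_n^{1/2}\}$, the following holds.
\begin{itemize}
\item[(i)] If $t\le w_n$, then $\Gamma_n(m_t)\le1$.
\item[(ii)] If $n>N$, $n'$ is alive and $t\ge s_{n'}$, then $|\zeta_{n',l}(t,m_t)-e^{\ii l\theta^\circ_{n'}}|\le\nu_n$ for $1\le l\le n'^{10}$.
\item[(iii)] If $n=N$ and $t=s_N$, then $|\theta_N(s_N,m_{s_N})-\theta_N^\circ|\le\nu_N$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $n'$ be alive if $n>N$, and $n'=N$ if $n=N$. Let $v$ be its recording coordinate, and write $r=r_{n'}$, $j=j_{n'}$. We continue $m$ after time $t$ with the drift $b$, and apply \eqref{eq:duh} at times $s\in[t_p,T_{n'}]$.

By \eqref{eq:rough}, the contributions of $\delta$, and of $\sigma D_mS$ within $P_p$, add up to at most $a_n^{1/4}+a_n^{0.9}\le r^2$. With Lemma \ref{lem:remote} and \eqref{eq:bsize} we get
\be\label{eq:first}
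|\hat m^v_s(q)|\le2r^{0.7}\qquad\mbox{for }|q|\ge n'^{10}.
\ee
Now take $q=j$. The window of a stage $n''$ acts through the coefficients $\hat m^v(j\pm j_{n''})$. These frequencies have modulus at least $n'^{10}$, except for the frequency $0$, which occurs when $n''=n'$. By \eqref{eq:first} and \eqref{eq:bsize}, the nonzero frequencies contribute $O(r^{1.6})$ in total. For $s\ge s_{n'}$, the frequency $0$ contributes exactly
$$
r\,e^{-j^2(s-t_p)}\exp(-\ii j\beta W^v_{w_{n'}})\,Z_{n'}.
$$
Hence $|\hat m^v_s(j)|\le2r^{1.08}$ for $s\le w_{n'}$. Together with \eqref{eq:first}, and for $n'=n$, this gives (i). We also obtain
$$
|\theta_{n'}(T_{n'},m_{T_{n'}})-\theta^\circ_{n'}|\le C\lambda_{n'}r^{0.08}\le\nu_n,
$$
which contains (iii). If $t\ge s_{n'}$, then $\theta^\circ_{n'}$ is $\cF_t$-measurable, and (ii) follows by conditioning on $\cF_t$.
\end{proof}

We turn to the $x$-marginal. Let $\varphi_t(x)$ be the real trigonometric polynomial obtained by replacing $\hat m^x(k_{n,l})$ with $e^{\ii k_{n,l}x}$ in \eqref{eq:A}, the coefficients $\Phi_{n,l}$ being evaluated at $(t,m_t)$. Let $e_x$ be the unit vector in the direction $x$.

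\begin{Lemma}\label{lem:x}
Let $n>N$ and $t\in I_n$. On $\{\cE_t\le a_n^{1/2}\}$ the following holds for $s\in[t_p,t]$.
\begin{itemize}
\item[(i)] $Q^x_s(q)\le\nu_n$ for $|q|\ge n$.
\item[(ii)] $|D_mA_p(s,m_s)-\varphi_s'e_x|\le a_n^{1.1}$ and $|\varphi_s'|\le n^Ca_n$. Moreover $|\hat m^x_s(k)|\le n^Ca_n+\sqrt{\cE_t}$ for $k\ge n^{12}$.
\item[(iii)] $|\omega(t,m_t)|=1$ and $|\omega(t,m_t)-\omega(s_{n+1},m_{s_{n+1}})|\le\nu_n$.
\item[(iv)] If $t=w_n$, let $\pi_l$ be the contribution of $\delta$ to $\hat m^x_t(k_{n,l})$ in \eqref{eq:duh}. Then
$$
|\hat m^x_t(k_{n,l})-\pi_l|\le\nu_na_n,\qquad\sum_{l=1}^{n^{10}}|\pi_l|^2\le2\cE_t .
$$
\end{itemize}
\end{Lemma}

\begin{proof}
Lemma \ref{lem:remote} and \eqref{eq:rough} give (i), as well as $|\hat m^x_s(k)|\le2a_n^{1/4}$ for $k\ge n^{12}$. The difference $D_mA_p-\varphi'e_x$ consists of the terms in which $D_m$ acts on some $\Phi_{n',l}$ with $n'\ge n$. By \eqref{eq:norms}, it is at most $Ca_n^{0.9}a_n^{1/4}$. The bound on $\varphi'$ follows from $|\Phi_{n',l}|\le1$ and \eqref{eq:heat}. Inserting these two bounds in \eqref{eq:duh} completes (ii).

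The time derivative of $e^s\hat m^x_s(1)$ is bounded by $e^T\|\alpha^x_s\|$. The integral of this quantity is at most $1/4$ over $[0,t]$, and at most $Ca_n^{1/4}$ over $[s_{n+1},t]$. Since $m_0\in\cO$, (iii) follows.

For the first inequality of (iv), only the contribution of $\sigma\varphi'$ remains to be estimated. Its term of index $n$ is at most $\nu_na_n$, by Lemmas \ref{lem:mix} and \ref{lem:memory}(i). The terms of index $n'>n$ act through $\hat m^x_s(k_{n,l}\pm k_{n',l'})$, which is at most $\nu_n$ by (i).

For the second inequality, write $k_l=k_{n,l}$ and let $({\sf v}_l)$ be a complex unit vector. Then
$$
\sum_l{\sf v}_l\pi_l=\int_0^t\!\!\int\delta^x_s\,{\sf f}_s\,dm_sds,\qquad{\sf f}_s(x)=\sum_l\ii k_l{\sf v}_le^{-k_l^2(t-s)}e^{\ii k_lx}.
$$
We expand $\int_0^t\!\int|{\sf f}_s|^2dm_sds$. The diagonal terms add up to at most $1/2$. As $k_l^2+k_{l'}^2\ge(k_l-k_{l'})^2$, inequality \eqref{eq:Q} bounds the other terms by
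$$
T\sum_{l\ne l'}k_lk_{l'}Q^x_t(k_l-k_{l'})\le\nu_n .
$$
The total is at most $1$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\subsection{The evolution of $S$ during a stage}

In a stage $n>N$, let $\bar\varphi_t$ be defined like $\varphi_t$, but with all the $\Phi_{n',l}$ frozen at their values at time $s_{n+1}$. We set
$$
\bar S_t=\int\bar\varphi_t\,dm_t+B_p(t,m_t),\qquad\bar D_t=\bar\varphi_t'e_x+D_mB_p(t,m_t),\qquad R_t=S_t-\bar S_t .
$$
The function $\bar\varphi$ solves the backward heat equation. So $\bar S$ is absolutely continuous on $I_n$, with
\be\label{eq:barS}
\frac d{dt}\bar S_t=\langle\bar D_t,\alpha_t-b\rangle .
\ee
Moreover $R_{s_{n+1}}=0$, and by \eqref{eq:ito}
\be\label{eq:mart}
R_t-\int_{s_{n+1}}^t\varrho_s\,ds\ \mbox{ is a martingale, where }\ \varrho=\langle D_mS-\bar D,\alpha-b\rangle+\cL S .
\ee

The factor $n^{-10}$ in the following lemma is the key point. It expresses that the planner cannot prepare for the new term of the cascade.

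\begin{Lemma}\label{lem:stage}
Let $n>N$ and $\cE=\cE_{s_n}$. There is a random variable $K$ such that
\be\label{eq:K}
|K|\le Ca_n\sqrt{\cE},\qquad\E[K^2]\le Cn^{-10}a_n^2\,\E[\cE],
\ee
\be\label{eq:R}
\sup_{s_{n+1}\le t\le w_n}|R_t|+|R_{s_n}-K|+\int_{I_n}\big(|\varrho|+|\cL S|\big)dt\le\nu_n(a_n^2+\cE).
\ee
On $\{\cE\le a_n^{1/2}\}$ we also have
\be\label{eq:D}
\int_{I_n}\|D_mS-\bar D\|^2dt\le\nu_na_n^2,\qquad\|\bar D_t\|^2\ge cn^{24}a_n^2\quad\mbox{on }I_n.
\ee
The bound on $\int_{I_n}|\cL S|dt$ in \eqref{eq:R} also holds for $n=N$.
\end{Lemma}

\begin{proof}
Let $K=0$ if $\cE_{w_n}>a_n^{1/2}$, and otherwise
$$
K=\frac{a_n}{n^5}\,{\rm Re}\sum_{l=1}^{n^{10}}e^{\ii l\theta_n^\circ}\,\omega(w_n,m_{w_n})^{k_{n,l}}\,e^{k_{n,l}^2(w_n-t_p)}\,\pi_l .
$$
The first bound in \eqref{eq:K} follows from Lemma \ref{lem:x}(iv). The variable $\theta_n^\circ$ is independent of $\cF_{w_n}$, while the other factors are $\cF_{w_n}$-measurable. So Lemma \ref{lem:mix} gives, on $\{\cE_{w_n}\le a_n^{1/2}\}$,
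$$
\E[K^2|\cF_{w_n}]\le4n^{-10}a_n^2\big(1+n^{10}e^{-n^2/3}\big)\sum_l|\pi_l|^2 .
$$
This proves the second bound.

On $\{\cE>a_n^{1/2}\}$, the rough bounds \eqref{eq:rough} and the inequality $|\bar\varphi|+|\bar\varphi'|\le n^Ca_n$ show that the left-hand side of \eqref{eq:R} is at most $Ca_n^{0.9}(1+\sqrt\cE)\le\nu_n\cE$. From now on we assume that $\cE\le a_n^{1/2}$. The bound on $\cL S$ then follows from \eqref{eq:LS} and Lemma \ref{lem:memory}(i). Both arguments for $\cL S$ apply to $n=N$ as well.

The term $\chi_{N+1}B_p$ and the terms erased in stage $n$ are $O(e^{-(n\log n)/2})$, and so are their derivatives in $m$. They can be ignored. For the other alive indices $n'>n$, the coefficient $\Phi_{n',l}$ varies by at most $\nu_n$ during $I_n$, by Lemmas \ref{lem:memory}(ii) and \ref{lem:x}(iii). The coefficient $\Phi_{n,l}$ is at most $\nu_n$ before $w_n$, and at most $1$ in the window, whose length is $\tau_n\le\nu_n$. With Lemma \ref{lem:x}(ii), this proves the first inequality in \eqref{eq:D} and the bound on $R_t$ for $t\le w_n$.

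Next, $D_mS-\bar D$ has only $x$- and $y$-components, and these components of $D_mS$ are at most $n^Ca_n$. Writing $\alpha-b=\sigma D_mS+\delta$, we obtain the bound on $\varrho$.

At time $s_n$, the process $R$ equals the $n$-th term of \eqref{eq:A}, up to $\nu_n(a_n^2+\cE)$. During the window, $e^{k_{n,l}^2(t-t_p)}\hat m^x_t(k_{n,l})$ varies by at most $n^C(\tau_na_n+\sqrt{\tau_n\cE})$. Lemmas \ref{lem:memory}(ii) and \ref{lem:x}(ii)--(iv) now give the bound on $R_{s_n}-K$.

Finally $\|\bar D_t\|^2\ge\int|\bar\varphi_t'|^2dm_t$. When the square is expanded, all nonzero frequencies have modulus at least $n$, so they contribute at most $\nu_na_n^2$ by Lemma \ref{lem:x}(i). The constant term is at least $cn^{24}a_n^2$, because $|\Phi_{n+1,l}(s_{n+1},m_{s_{n+1}})|\ge1-\nu_n$.
\end{proof}

\section{Nonexistence of minimizers}\label{sec:non}

\subsection{A verification inequality}

We extend the definition of $\bar S$ by $\bar S_t=B_p(t,m_t)$ in the pause, $\bar S_t=A_p(t,m_t)$ in stage $N$, and $\bar S=0$ before $t_\infty$. Thus $\bar S$ depends on the pair but not on $\sigma$, and it equals $S$ at the beginning of each stage. We say that $\sigma$ is {\it compatible} if $\sigma_t\in\{-1,1\}$ and $\sigma_t\bar S_t\ge0$ for almost every $t$. Compatible processes exist: take the sign of $\bar S$, with the convention that the sign of $0$ is $1$.

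Let us record how $\bar S$ grows on an interval where $\sigma$ takes the values $\pm1$. In the pause and in stage $N$ we have, respectively,
\be\label{eq:grow0}
\sigma\frac{d\bar S}{dt}=\|D_mB_p\|^2+\sigma\langle D_mB_p,\delta\rangle,\qquad\sigma\frac{d\bar S}{dt}=M_p\|D_mA_p\|^2+\sigma\langle D_mA_p,\delta\rangle .
\ee
For the second identity we used that $D_mM_p$ has only a $z$-component. In a stage $n>N$, \eqref{eq:barS} and Young's inequality give
$$
\sigma\frac{d\bar S}{dt}=\langle\bar D,D_mS+\sigma\delta\rangle\ge\tfrac14\|\bar D\|^2-\|D_mS-\bar D\|^2-\tfrac12\|\delta\|^2 .
$$
So, if $\cE_{s_n}\le8n^{-5}a_n^2$, Lemma \ref{lem:stage} implies that
\be\label{eq:grow}
\int_{s_{n+1}}^t\sigma\,d\bar S\ge-9n^{-5}a_n^2\quad(t\in I_n),\qquad\int_{I_n}\sigma\,d\bar S\ge cn^{-2}a_n^2,
\ee
\be\label{eq:kick}
|R_t|\le Cn^{-5/2}a_n^2\qquad\mbox{for }t\in[s_{n+1},w_n]\cup\{s_n\}.
\ee
We call stage $n$ {\it quiet} if $\cE_{s_n}\le n^{-5}a_n^2$.

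\begin{Lemma}\label{lem:quiet}
Assume that $\sigma$ is compatible and that stage $n\ge N$ is quiet. Then $S_{s_{n+1}}$ is nonzero and has the sign that $\bar S$ has at the end of stage $n+1$. Moreover $F^1=\sigma\cL S$ on $I_n$. If $n>N$, then $\sigma$ is equal to this sign on $I_n$, and $\sigma S_{s_n}\ge\mu_n$.
\end{Lemma}

\begin{proof}
Since $e^2<8$, \eqref{eq:grow} and \eqref{eq:kick} apply in stage $n+1$. As $\sigma\,d\bar S=d|\bar S|$, they give the first assertion, with $|S_{s_{n+1}}|\ge cn^{-2}a_n^2$.

If $n>N$, the same inequalities in stage $n$ show that $|\bar S|\ge cn^{-2}a_n^2$ on $I_n$. So $\sigma$ is constant on $I_n$, and $\sigma S_t\ge\mu_n$ for $t\le w_n$ and for $t=s_n$.

If $n=N$, then $M_p\ge1/2$ up to time $w_N$, by Lemmas \ref{lem:mix} and \ref{lem:memory}(i). Up to that time \eqref{eq:grow0} gives $\frac d{dt}|\bar S|\ge-\frac12\|\delta\|^2$, whence again $\sigma S_t\ge\mu_N$.

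In both cases $\Gamma_n(m_t)\le1$ for $t\le w_n$, and $\cL S=0$ after $w_n$. Hence $F^1=\sigma\cL S$.
\end{proof}

\begin{Proposition}\label{prop:verif}
For any admissible pair starting in $\cO$ at time $0$ and any compatible $\sigma$,
$$
\tfrac12\,\E[\cE_T]\le J(m,\alpha)\le2\,\E[\cE_T].
$$
\end{Proposition}

\begin{proof}
For a stage or a pause $I=[s,s']$, let
$$
\Lambda(I)=\E\Big[|S_{s'}|-|S_s|-\int_I\big(\sigma\langle D_mS,\alpha-b\rangle+F^1\big)dt\Big].
$$
We have $\frac12\|\alpha-b\|^2+\frac12\|D_mS\|^2=\frac12\|\delta\|^2+\sigma\langle D_mS,\alpha-b\rangle$. The process $|S_t|$ is bounded, continuous, and vanishes up to $t_\infty$. So \eqref{eq:square} and \eqref{eq:FG} yield
\be\label{eq:Jsum}
J(m,\alpha)=\E[\cE_T]-\sum_I\Lambda(I)+\E\big[G(m_T)+|S_T|\big].
\ee
In a pause, $S=\bar S$ and $\Lambda(I)=0$.

In stage $N$, $|S|=M_p|\bar S|$ with $\bar S$ absolutely continuous, so $d|S|=\sigma\,dS$. Hence $\Lambda(I_N)=\E\int_{I_N}(\sigma\cL S-F^1)dt$. The integral vanishes if the stage is quiet. Otherwise $a_N^2\le N^5\cE_T$, and the integral is at most $\nu_N\cE_T$ in absolute value by Lemma \ref{lem:stage}.

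In a stage $n>N$, let $\sigma^0$ be the sign of $S_{s_{n+1}}$. By \eqref{eq:barS},
$$
\int_{I_n}\sigma\langle D_mS,\alpha-b\rangle dt=|\bar S_{s_n}|-|S_{s_{n+1}}|+\int_{I_n}\sigma(\varrho-\cL S)dt .
$$
By \eqref{eq:mart}, $\E[\sigma^0(R_{s_n}-\int_{I_n}\varrho\,dt)]=0$. Therefore
$$
\Lambda(I_n)=\E\Big[|S_{s_n}|-|\bar S_{s_n}|-\sigma^0R_{s_n}+\int_{I_n}(\sigma^0-\sigma)\varrho\,dt+\int_{I_n}(\sigma\cL S-F^1)dt\Big].
$$
If the stage is quiet, the bracket vanishes by Lemma \ref{lem:quiet}. Otherwise $a_n^2\le n^5\cE_T$, and by \eqref{eq:R} its absolute value is at most
$$
2|K|+\nu_n\cE_T\le\frac{K^2}{\mu_n}+\mu_n+\nu_n\cE_T\le\frac{n^7K^2}{a_n^2}+(n^{-2}+\nu_n)\cE_T .
$$
In view of \eqref{eq:K}, we have $|\Lambda(I_n)|\le2n^{-2}\E[\cE_T]$ in every stage.

Finally $0\le G(m_T)+|S_T|\le\mu_{N_1+1}$, and this quantity vanishes if the stage ending at $T$ is quiet. So it is at most $N_1^{-2}\cE_T$. Since $\sum_p\sum_{n\ge N_p}n^{-2}\le C/N_1$, the result follows from \eqref{eq:Jsum}.
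\end{proof}

\subsection{Initial measures in $\cO$}

\begin{proof}[Proof of Proposition \ref{prop:core}]
By Lemma \ref{lem:smooth}, the maps $\psi$, $F$, $G$ have the required regularity and size when $N_1$ is large. By Proposition \ref{prop:verif}, $J\ge0$.

\medskip\noindent{\it The infimum is zero.} Fix $\bar p$. Use the drift $b$ before $P_{\bar p}$. In each period $P_p$ with $p\le\bar p$, use the feedback $b+\sigma_pD_mS(t,m_t)$, where $\sigma_p$ is the sign of $B_p$ at the beginning of the period. On each of these finitely many periods, the equation is a conditional McKean--Vlasov equation with Lipschitz coefficients. So this defines an admissible pair.

We apply the estimates of section \ref{sec:est} with $\sigma=0$ before $P_{\bar p}$ and $\sigma=\sigma_p$ on $P_p$, so that $\cE\equiv0$. By \eqref{eq:grow0}, $\sigma_pS\ge0$ in the pause of $P_p$. By \eqref{eq:grow} and \eqref{eq:kick},
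$$
\sigma_p(S_{s_n}-S_{s_{n+1}})\ge cn^{-2}a_n^2\qquad\mbox{for all }n>N.
$$
As $S$ is continuous at $t_p$, summation gives $\sigma_pS_{s_{n+1}}\ge cn^{-2}a_n^2$ for all $n\ge N$. Then \eqref{eq:grow} and \eqref{eq:grow0} show that $\sigma_p\bar S>0$ in every stage of $P_p$.

We can thus modify $\sigma$, only before $P_{\bar p}$, so as to make it compatible. Proposition \ref{prop:verif} then gives
$$
J(m,\alpha)\le\E\int_0^{t_{\bar p}-h_{\bar p}}\|D_mS\|^2dt,
$$
which tends to $0$ as $\bar p\to\infty$.

\medskip\noindent{\it A minimizer solves Tsirelson's equation.} Assume that $J(m,\alpha)=0$ and let $\sigma$ be compatible. Then $\cE_T=0$ almost surely, so all stages are quiet. By Lemma \ref{lem:quiet} and \eqref{eq:grow0}, $\bar S$ is nonzero and has one and the same sign $\sigma_p$ in all the stages of $P_p$. In particular $\sigma_pA_p>0$ at the end of $P_p$.

For $p\ge2$, let $\Theta_p$ be the variable $\theta^\circ_{N_p}$ of the last stage of $P_p$, and let $\epsilon_p$ be the sign of $\cos\Theta_p$. Suppose that $|\cos\Theta_{p+1}|\ge1/N_{p+1}$. By Lemma \ref{lem:memory}(iii), $B_p$ is then nonzero at the beginning of $P_p$, with sign $\epsilon_{p+1}\sigma_{p+1}$. Its modulus does not decrease during the pause, by \eqref{eq:grow0}. As $S$ is continuous at $t_p$, we obtain
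\be\label{eq:tsi}
\sigma_p=\epsilon_{p+1}\sigma_{p+1}.
\ee

By the Erd\H os--Tur\'an inequality, for any $L\ge1$ the probability that $\Theta_p$ belongs to a given arc of $\T$ differs from the normalized length of the arc by at most
$$
C\Big(\frac1L+\sum_{l=1}^L\frac{|\E e^{\ii l\Theta_p}|}l\Big).
$$
For $L=N_p$ this is at most $C/N_p$, by Lemma \ref{lem:mix}. So, for $N_1$ large, $|\E\epsilon_p|\le1/2$ for all $p\ge2$, and with probability at least $7/8$ the relation \eqref{eq:tsi} holds for all $p\ge1$.

\medskip\noindent{\it Contradiction.} For $p\ge2$, let $\cG_p$ be generated by $\cF_{t_\infty}$ and by the increments of $W$ on $[t_p+h_p,T]$. These $\sigma$-fields increase with $p$ and, as $W$ is continuous at $t_\infty$, they generate $\cF_T$. By martingale convergence,
\be\label{eq:conv}
\E\big|\E[\sigma_1|\cG_p]\big|\to1\qquad\mbox{as }p\to\infty.
\ee
Let $\Pi_p=\epsilon_2\cdots\epsilon_{p+1}\sigma_{p+1}$, so that $\E|\sigma_1-\Pi_p|\le1/4$. The sign $\epsilon_p$ depends only on the increments of $W$ in $P_p$. It is therefore independent of $\cG_p\vee\cF_{t_p-h_p}$, and all the other factors of $\Pi_p$ are measurable for this $\sigma$-field. Hence $|\E[\Pi_p|\cG_p]|\le|\E\epsilon_p|\le1/2$. The left-hand side of \eqref{eq:conv} is thus at most $3/4$, a contradiction.
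\end{proof}

\subsection{Arbitrary initial measures}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Since $T$ is arbitrary, it is enough to build the example on $[-T,T]$, for initial times $t_0\in[-T,-T/2]$. We use the interval $[-T,0]$ to bring the population into $\cO$.

Let $\beta'=1+\beta^2/2$, and let ${\sf h}$ solve $\partial_t{\sf h}+\beta'\partial^2_{xx}{\sf h}=0$ on $[-T,0]\times\T$ with ${\sf h}(0,x)=e^{\lambda\cos x}$. Let $X$ be the diffusion on $\T$ with generator $\beta'\partial^2_{xx}-(\partial_x\psi_0)\partial_x$, where $\psi_0=-2\beta'\log{\sf h}$. It is a Doob transform of a Brownian motion. So, given $X_t=x$, the density of $X_0$ is proportional to $e^{\lambda\cos}$ times the heat kernel. For $t\le-T/2$ this kernel is bounded above and below. Hence, for $\lambda$ large,
$$
\phi(t,x):=\E[\cos X_0\,|\,X_t=x]\ge0.95\qquad\mbox{for }t\le-T/2,\ x\in\T .
$$
We multiply $\psi_0$ by a cutoff in time which vanishes near $0$ and differs from $1$ only on a very short interval. The new function $\phi$ is smooth, and is at least $0.9$ for $t\le-T/2$.

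On $[-T,0]$ we set $\psi=\psi_0(t,x_1)+\psi_0(t,x_2)$ and $F=F^\psi$. On $[0,T]$ we take the data of Proposition \ref{prop:core}. The resulting maps are smooth.

Suppose that $(m,\alpha)$ is a minimizer from some initial measure at time $t_0$. We compare it with the drift $b$. By \eqref{eq:square}, $\E\int_{t_0}^T\|\alpha-b\|^2dt\le4(T+1)\varepsilon$. Let $m_*$ be the value of $m$ at time $0$. Testing \eqref{eq:FP} against $\phi(t,x_1)+\phi(t,x_2)$, we get
$$
\E\int(\cos x_1+\cos x_2)\,dm_*\ge1.8-C\sqrt\varepsilon,
$$
where $C$ depends only on $\beta$ and $T$. We fix $\varepsilon$ so that the right-hand side exceeds $3/2$. Then the event $\Omega_*=\{m_*\in\cO\}\in\cF_0$ has positive probability.

Under $\PP(\cdot|\Omega_*)$, the restriction of the pair to $[0,T]$ is admissible, with $\cF_0$ in the role of $\cH$. It is a minimizer from $(0,m_*)$, since otherwise we could lower $J$ by changing the pair on $\Omega_*$ after time $0$. This contradicts Proposition \ref{prop:core}.
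\end{proof}

\section{Application to particle systems}\label{sec:part}

Let $(\xi^k)_{k\ge1}$ have law $m_0$ and let $({\sf B}^k)_{k\ge1}$ be Brownian motions, all these being independent of each other and of $W$. The problem with $\sN$ particles consists in minimizing
$$
J^\sN=\E\Big[\int_0^T\Big(\frac1{2\sN}\sum_{k=1}^\sN|\alpha^k_t|^2+F(t,m^\sN_t)\Big)dt+G(m^\sN_T)\Big],
$$
where $m^\sN_t$ is the empirical measure of
$$
X^k_t=\xi^k+\int_0^t\alpha^k_sds+\sqrt2\,{\sf B}^k_t+\beta W_t,\qquad1\le k\le\sN .
$$
The controls are square integrable and progressively measurable for the filtration generated by $W$ and $(\xi^k,{\sf B}^k)_{k\le\sN}$. We denote the infimum by $V^\sN$.

\begin{Theorem}\label{theo:particles}
Let $d\ge5$ and $\beta>0$, let $F,G$ be given by Theorem \ref{theo:main}, and let $m_0\in\Pk$. For any sequence of controls such that $J^\sN-V^\sN\to0$, no subsequence of $(m^\sN)$ converges in probability in $C^0([0,T],\Pk)$.
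\end{Theorem}

The controls are not required to be symmetric, and nothing is assumed on the limit.

\begin{proof}
Let $\cH$ be generated by all the $\xi^k$ and ${\sf B}^k$, and let $V$ be the corresponding infimum of $J$ from $(0,m_0)$.

We first check that $\limsup V^\sN\le V$. Let $(m,\alpha)$ be admissible and let $\eta$ be a smooth positive probability density on $\T^d$. The pair $m^\eta=\eta*m$, $\alpha^\eta=\eta*(\alpha m)/m^\eta$ solves \eqref{eq:FP} from $\eta*m_0$. Its energy is no larger than that of $(m,\alpha)$, by Jensen's inequality. Moreover $\alpha^\eta_t$ is Lipschitz continuous, with a constant which is integrable in time.

Take new independent copies of the $\xi^k$ and ${\sf B}^k$, and independent variables $U^k$ with law $\eta$. Let $Y^k$ start from $\xi^k+U^k$ and follow the feedback $\alpha^\eta$. Given $\cF_T$, the $Y^k_t$ are independent with law $m^\eta_t$. The processes $Y^k-U^k$ form a controlled particle system. Its controls use the additional independent randomness $\cH$ and $(U^k)$, but conditioning on it shows that the cost is still at least $V^\sN$. By the law of large numbers,
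$$
\limsup V^\sN\le J(m,\alpha)+C\,\E[{\rm dist}(U^1,0)].
$$
The claim follows by letting $\eta$ concentrate at $0$.

Assume now that $m^\sN\to m$ in probability along a subsequence. Then $m$ is adapted and starts from $m_0$. The energies $\E\frac1\sN\sum_k\int_0^T|\alpha^k_t|^2dt$ are bounded, and we may assume that they converge to some ${\sf e}$. For a bounded progressively measurable vector field $\Psi$, continuous in space, let $\ell(\Psi)$ be the limit, along a fixed free ultrafilter on the subsequence, of
$$
\E\,\frac1\sN\sum_k\int_0^T\Psi_t(X^k_t)\cdot\alpha^k_t\,dt .
$$
Then $\ell$ is linear and $\ell(\Psi)^2\le{\sf e}\,\E\int\!\int|\Psi_t|^2dm_tdt$. By the Riesz theorem, $\ell$ is represented by a progressively measurable field $\alpha$ with $\E\int\!\int|\alpha_t|^2dm_tdt\le{\sf e}$.

Let $\phi$ be a smooth function on $\T^d$ and $\phi_t=\phi(\cdot-\beta W_t)$. By It\^o's formula,
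$$
\int\phi_t\,dm^\sN_t-\int\phi\,dm^\sN_0-\int_0^t\!\!\int\Delta\phi_s\,dm^\sN_sds=\frac1\sN\sum_k\int_0^tD\phi_s(X^k_s)\cdot\alpha^k_s\,ds+O(\sN^{-1/2})
$$
in $L^2$. By the energy bound, the limit of the left-hand side is absolutely continuous in $t$. Now take $\Psi={\bf 1}_{A}{\bf 1}_{(s,t]}D\phi_\cdot$ with $A\in\cF_s$. We find that this limit differs from $\int_0^t\!\int D\phi_s\cdot\alpha_s\,dm_sds$ by a martingale. Being continuous and of finite variation, this martingale vanishes.

So $(m,\alpha)$ is admissible and $J(m,\alpha)\le\limsup V^\sN\le V$. This contradicts Theorem \ref{theo:main}.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
We isolate one Gaussian variable and shift the contour of integration. By conjugation we may assume that $l\ge1$. We drop the index $n$ from $j,r,\tau,w,\lambda$. Let $v$ be the recording coordinate and $V_s=W^v_s-W^v_w$ for $s\ge t$. We write
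$$
V_s=\xi\sqrt\tau\,\min\big((s-w)_+/\tau,1\big)+V'_s,\qquad\xi=V_{s_n}/\sqrt\tau .
$$
The variable $\xi$ is a standard Gaussian independent of $V'$, and $V'$ is a Brownian bridge in the window. Outside an event of probability at most $2e^{-2n^2}$, we have $|V'|\le n\sqrt\tau$ in the window. We fix such a path $V'$.

Let $\rho_s$ be the $v$-marginal of $m^{t,m}_s$, translated by $-\beta V_s$. As $b=0$ on $[t,w]$, the measure $\rho_w$ does not depend on $\xi$, and its Fourier coefficients are no larger in modulus than those of $m$. On $[w,T_n]$,
$$
\partial_s\rho=\partial^2_{vv}\rho-\partial_v\big(\rho\,b^v(s,\cdot+\beta V_s)\big).
$$
The drift is a trigonometric polynomial of degree at most $j$. So this equation makes sense for complex $\xi$, and its solution is holomorphic in $\xi$.

Let $|\xi|\le3n$ and $\varsigma=\beta j\sqrt\tau$, so that $\varsigma\le\nu_n$ and $\lambda\varsigma=n^2$. By \eqref{eq:bsize}, the complex drift is bounded by $Cr^{0.9}$. The gradient of the heat kernel at time $s$ has $L^1$ norm at most $Cs^{-1/2}$, so Duhamel's formula bounds the total variation of $\rho_s$ by $2$. Since $\Gamma_n(m)\le2$, the Fourier coefficients of $\rho_s$ with $n^{10}\le|q|\le n^{13}$ then remain bounded by $2r^{1/2}$.

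The coefficients of index $\pm j$ are driven by those of index $\pm j\pm j_{n'}$ with $n^*\le n'\le n$. These indices have modulus in $[n^{10},n^{13}]$, except for the index $0$ when $n'=n$. Therefore
$$
Y_\pm(\xi):=r^{-1}e^{j^2(T_n-t_p)}\int e^{\pm\ii jv}d\rho_{T_n}=Z_\pm(\xi)+O(r^{0.05}),
$$
where
$$
Z_+=\int_0^1\gamma(s)e^{-\ii\beta jV_{w+s\tau}}ds,\qquad Z_-=\int_0^1\overline{\gamma(s)}\,e^{\ii\beta jV_{w+s\tau}}ds .
$$
By the choice of $\gamma$, we have $Z_\pm=1+O(n\varsigma)$ and $\partial_\xi Z_\pm=\varsigma+O(n\varsigma^2)$.

The holomorphic function $\theta=\lambda Y_+Y_-$ is real on the real axis, where it equals $\theta_n(T_n,m^{t,m}_{T_n})$. As $\lambda r^{0.05}\to0$, Cauchy's estimate gives $\partial_\xi\theta=2n^2+o(1)$ for $|\xi|\le2n$. Hence
$$
{\rm Im}\,\theta(\xi)\ge n^2\,{\rm Im}\,\xi\qquad\mbox{on the rectangle }|{\rm Re}\,\xi|\le n,\ 0\le{\rm Im}\,\xi\le1.
$$
Let ${\sf P}$ be holomorphic. Replacing the segment $[-n,n]$ by the three other sides of the rectangle, we obtain
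\be\label{eq:contour}
\Big|\int_{-n}^n{\sf P}(\xi)\,e^{\ii l\theta(\xi)}e^{-\xi^2/2}d\xi\Big|\le Ce^{-n^2/2}\sup_{|\xi|\le2n}|{\sf P}|.
\ee
The exceptional paths $V'$ and the event $\{|\xi|>n\}$ have total probability at most $Ce^{-n^2/2}$. Taking ${\sf P}=1$ gives the bound on $\zeta_{n,l}$. The same argument, with $\lambda Z_+Z_-$ in place of $\theta$, gives the bound on $\E e^{\ii l\theta_n^\circ}$.

It remains to consider the derivatives. We have $Y_\pm=\int{\sf f}_\pm\,dm$, where ${\sf f}_\pm$ is obtained by solving the dual parabolic equation. The drift of this equation is bounded in every $C^\kappa$, both for real $\xi$ and for complex $|\xi|\le3n$. So ${\sf f}_\pm$ is holomorphic in $\xi$, with $C^\kappa$ norm at most $C_\kappa j^\kappa/r$.

Any derivative of $e^{\ii l\theta}$ of order at most $\kappa$, in $m$ and in the space variables, is thus of the form ${\sf P}e^{\ii l\theta}$ with ${\sf P}$ holomorphic and $|{\sf P}|\le(l/r)^{C_\kappa}$. This bound also holds on the exceptional events. We conclude by \eqref{eq:contour}, since $r^{-C_\kappa}e^{-n^2/2}\le C_\kappa e^{-n^2/3}$. Finally, the equation $\cL\zeta_{n,l}=0$ expresses the time derivatives in terms of such derivatives at the same point.
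\end{proof}

\end{document}
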